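# The Price of Arbitrary Arms: Sharp Rates for Low-Rank Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a low-rank tensor bandit, the learner picks one arm from each of $k$ sets and receives a noisy multilinear reward. For arbitrary fixed arm sets in $\mathbb R^d$, known bounds place the cost of finding an $\varepsilon$-optimal tuple between $d^k/\varepsilon^2$ and $d^{k+1}/\varepsilon^2$ pulls. We determine this cost, up to factors polylogarithmic in the dimension, for every order $k\ge2$, every fixed multilinear rank, and all dimensions $d_1,\dots,d_k$, together with its dependence on the numbers of arms. With equal dimensions and unrestricted arm sets it is $d^{k+1/2}/\varepsilon^2$. No condition is placed on singular values or on the geometry of the arms. The same quantity determines the minimax cumulative regret at rank one, and the cost of optimizing low-rank polynomials over symmetric convex sets.

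## 1 Introduction

Many sequential decisions have several components. An advertiser chooses an audience, an offer and a channel; an experimenter chooses a drug and a target. A standard model takes the mean reward to be multilinear in the components' features, with a low-rank coefficient tensor (Jun et al., 2019; Zhou et al., 2020; Shi et al., 2023).

Such a tensor has few parameters, but a typical pull reveals little about them, because the signal is a product of $k$ small correlations. On Euclidean balls, an adaptive learner can use partial knowledge of one factor to learn the others faster (Lattimore and Hao, 2021; Huang et al., 2021). A general arm set may contain no arm that points in the learned direction. This leads to the question we study:

> *How many pulls does a low-rank tensor bandit require when its arm sets are arbitrary?*

For matrices, Jun et al. (2019) conjectured that the optimal regret scales as $d^{3/2}\sqrt T$ at fixed rank. The results for balls give $d\sqrt T$, and Lattimore and Hao (2021) ask what happens without their assumptions on the action set. To our knowledge, the corresponding gap has remained open for every order $k\ge2$.

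### 1.1 Problem Formulation

Fix $k\ge2$. The learner knows compact arm sets $\mathcal X_i\subset\mathbb R^{d_i}$ with $|\mathcal X_i|\le e^{q_i}$, where $1\le q_i\le\infty$. Write
$$\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k,\qquad d=\max_i d_i,\qquad h_i=\min(q_i,d_i).$$
Pulling $x\in\mathcal X$ returns $\Theta(x)=\langle\Theta,x_1\otimes\dots\otimes x_k\rangle$ plus noise that is conditionally centered and 1-sub-Gaussian. The unknown tensor satisfies
$$\|\Theta\|_{\mathcal X}:=\max_{x\in\mathcal X}|\Theta(x)|\le1 .$$
It has *rank at most $r$*, meaning that each of its $k$ unfoldings has rank at most $r$. This includes every sum of $r$ rank-one tensors. We may assume $r\le d$.

The *gap* of $x$ is $\max_{\mathcal X}\Theta-\Theta(x)$. The *simple regret* is the expected gap of a tuple recommended after $T$ pulls. The *cumulative regret* is the expected sum of the gaps of the $T$ pulls. Their minimax values, in the worst case over arm sets, are denoted $\mathfrak r_T$ and $\mathfrak R_T$.

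Treating the problem as a linear bandit on a net of $\mathcal X$ gives accuracy $\varepsilon$ after $\widetilde O\big(\prod_i d_i\cdot\sum_i h_i/\varepsilon^2\big)$ pulls. For $k=2$, this is the approach of Jang et al. (2021).

**Example 1.** Let all dimensions equal $d$. Standard basis arms and a tensor with one nonzero entry form a $d^k$-armed bandit, which needs order $d^k/\varepsilon^2$ pulls. The general upper bound is $d^{k+1}/\varepsilon^2$. The extra factor pays for exponentially many arms, yet a richer arm set also offers more ways to use partial knowledge. The worst case must balance these two effects.

### 1.2 Our Contribution

For $S>0$ define
$$\chi_i(S)=1\vee\min\Big\{d_i,\ \Big(\frac{d_i^2}{S}\Big)^{2/3},\ \frac{d_ih_i}{S}\Big\},$$
with $\chi_i(0)=d_i$, and let
$$\mathcal D=\max_{1\le S\le S_{\max}}\ S\prod_{i=1}^k\chi_i(S),\qquad S_{\max}=\max_i d_ih_i. \tag{1}$$

**• An anchor lemma.** From one noisy observation of a vector, we compute three mixtures of arms by convex optimization. Either one of them has a large inner product with the vector, or every arm has a controlled one. The lemma holds for every arm set and produces the function $\chi_i$.

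**• Sharp rates for all orders and dimensions.** At every fixed rank, $\mathfrak r_T$ is of order $\sqrt{\mathcal D/T}\wedge1$ up to powers of $\log d$. The upper bound estimates the whole reward function uniformly. The lower bound holds already at rank one, provided each set may have $d^{12}$ arms.

**• Cumulative regret and polynomial rewards.** At rank one, $\mathfrak R_T=\widetilde\Theta(\sqrt{\mathcal DT}\wedge T)$. For low-rank homogeneous polynomials of degree $k$ on symmetric convex sets, the worst-case cost of accuracy $\varepsilon$ is $\widetilde\Theta(d^{k+1/2}/\varepsilon^2)$.

**Remark 1.1 (Informal explanation of the exponent).** Take equal dimensions and a rank-one tensor whose best arm in each mode has value 1. An exploratory arm has value about $d^{-1/2}$, so $Sd^k$ pulls give about $S$ nats on each factor. With $S$ nats one can always find an arm of value about $S/d$, and for some arm sets this is all that the information buys. Adaptivity therefore starts to pay when $S/d>d^{-1/2}$, that is, at $S=\sqrt d$.

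**Table 1.** The number of pulls multiplied by $\varepsilon^2$, at fixed rank and without logarithms. Arm sets are unrestricted except in the second row.

| Dimensions | Standard lower bound | Standard upper bound | Sharp value $\mathcal D$ |
|---|---|---|---|
| $(d,\dots,d)$ | $d^k$ | $d^{k+1}$ | $d^{k+1/2}$ |
| $(d,\dots,d)$, $e^q$ arms per set | $d^k$ | $d^k(q\wedge d)$ | $d^k(q\wedge\sqrt d)$ |
| $(m,d)$, $m\le d$ | $d^2$ | $md^2$ | $d^2\vee m^{4/3}d^{7/6}$ |
| $(m,d,d)$, $m\le d$ | $md^2$ | $md^3$ | $d^{5/2}\vee m^{4/3}d^{13/6}$ |

The last row shows that adding a third mode of dimension up to $d^{1/4}$ does not change the worst-case rate.

### 1.3 Other Related Work

**Low-rank matrix bandits.** Jun et al. (2019) and Lu et al. (2021) obtain regret $\widetilde O(d^{3/2}\sqrt{rT})$, and Jang et al. (2021) remove the factor $\sqrt r$ for product arm sets. Jang et al. (2024) give bounds that adapt to the action set. These include a bound of order $d^{5/4}\sqrt T$ for the operator-norm ball, with a factor depending on the smallest singular value.

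**Tensor and polynomial bandits.** Zhou et al. (2020), Shi et al. (2023) and Liu et al. (2026) study tensor bandits under conditions on the arms, the exploration distribution or the signal strength. Huang et al. (2021) obtain the dependence $d^{k/2}\sqrt T$ for classes of low-rank polynomials on the ball.

**Tools.** Our estimator is a noisy cross approximation (Goreinov et al., 1997; Oseledets et al., 2008). It selects anchors by increasing a determinant, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2008). Its multiscale sampling is Levin's work-investment strategy (see Goldreich, 2014). The lower bound replaces a Gaussian prior by a finite codebook, an idea from channel resolvability (Han and Verdú, 1993).

### 1.4 Organization and Notation

**Organization.** Section 2 collects standard facts and Section 3 states the results. Sections 4 and 5 establish the upper and lower bounds. Section 6 discusses what remains open. The appendices contain the remaining proofs.

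**Notation.** Constants $c,C$ depend only on $k$ and may change from line to line. The vector $g$ is standard Gaussian. For a tensor $M$, $M_{(i)}$ is its mode-$i$ unfolding. The tensor $M\times(W_1,\dots,W_k)$ is obtained by applying $W_i$ in mode $i$. A random vector $\xi$ is *sub-Gaussian* if $\mathbb Ee^{v\cdot\xi}\le e^{\|v\|_2^2}$ for all $v$.

## 2 Preliminaries

Let $K_i=\operatorname{conv}(\pm\mathcal X_i)$ and $\|u\|_i=\max_{x\in\mathcal X_i}|x\cdot u|$. For upper bounds we work in the span of $\mathcal X_i$, and use $d_i$ only as an upper bound on its dimension. The gauge $\|\cdot\|_{K_i}$ is then the norm dual to $\|\cdot\|_i$.

**Standard coordinates.** Take a Kiefer–Wolfowitz (1960) design and subsample it using the matrix Chernoff bound. After a linear change of coordinates, this gives a distribution $\pi_i$ on at most $Cd_i\log(2d_i)$ arms with
$$\mathbb E_{\pi_i}xx^\top=I,\qquad \|x\|_2^2\le2d_i\quad(x\in\mathcal X_i).$$
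All upper bounds use these coordinates. In them,
$$\|u\|_i\le\sqrt{2d_i}\,\|u\|_2,\qquad \mathbb E\|g\|_i\le C\sqrt{d_ih_i}. \tag{2}$$

**Mixed arms and fibers.** A tuple in $\prod_iK_i$ can be queried with one pull. Draw independent signed arms with the prescribed means, and multiply the reward by the signs. The result is unbiased, with sub-Gaussian variance proxy at most 2.

Fixing points in all modes except $i$ gives a *fiber* $u$, defined by $\Theta(\dots,x,\dots)=x\cdot u$. To measure it *at precision $n$*, query each $x\in\operatorname{supp}\pi_i$ exactly $\lceil n\pi_i(x)\rceil$ times, with average response $\bar y_x$. Then
$$\sum_x\pi_i(x)\,\bar y_x\,x=u+\xi/\sqrt n,$$
where $\xi$ is sub-Gaussian. The cost is at most $n+Cd_i\log(2d_i)$ pulls.

We use two classical results.

**Fact 2.1** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). For every norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, there is a positive definite $A$ with $\mathbb E\|Ag\|=1$ and $\mathbb E\|A^{-1}g\|_*\le Cm\log(2m)$.

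**Fact 2.2** (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6). For every seminorm and every sub-Gaussian $\xi$, with probability at least $1-\delta$,
$$\|\xi\|\le C\sqrt{\log(2/\delta)}\ \mathbb E\|g\|.$$

## 3 Overview of Main Results

### 3.1 The Anchor Lemma

**Theorem 3.1 (Anchor lemma).** Let $y=u+\xi/\sqrt n$, where $u$ is a vector in mode $i$ and $\xi$ is sub-Gaussian. From $y$, $n$, $\sigma>0$ and $\delta$, one can compute three points of $K_i$ such that the following holds with probability at least $1-\delta$. For every $L\ge1$, if $\|u\|_2\le L\sigma$ and $|x\cdot u|\le L\sigma$ at each of the three points, then
$$\|u\|_i\le CL\log^2(8d/\delta)\ \sigma\sqrt{\chi_i(n\sigma^2)}.$$

### 3.2 Minimax Rates

**Theorem 3.2 (Uniform estimation).** For all arm sets and all $\varepsilon,\delta\in(0,1)$, there is a procedure that uses at most
$$\big(r\log(8d/\delta)\big)^C\,\mathcal D/\varepsilon^2$$
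pulls and returns $\widehat\Theta$ with $\|\widehat\Theta-\Theta\|_{\mathcal X}\le\varepsilon$ with probability at least $1-\delta$. Moreover, $\mathbb E\|\widehat\Theta-\Theta\|_{\mathcal X}\le4\varepsilon$.

**Theorem 3.3 (Lower bound).** Suppose $d\ge d_0(k)$ and $q_i\ge12\log d$ for all $i$. There are arm sets in the Euclidean unit balls with the following property. For every $T$ and every policy, some rank-one $\Theta$ with $\|\Theta\|_F\le1$ forces simple regret at least
$$c\,\min\big\{1,\ (\log d)^{-k}\sqrt{\mathcal D/T}\big\}$$
under $N(0,1)$ noise. This remains true if the policy may pull and recommend any tuple in $\prod_iK_i$.

Recommending a maximizer of $\widehat\Theta$ gives the following.

**Corollary 3.4 (Simple regret).** Under the conditions of Theorem 3.3, for every $r\ge1$,
$$c(\log d)^{-k}\big(\sqrt{\mathcal D/T}\wedge1\big)\ \le\ \mathfrak r_T\ \le\ (r\log d)^C\big(\sqrt{\mathcal D/T}\wedge1\big).$$

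**Theorem 3.5 (Cumulative regret at rank one).** Under the same conditions, for $r=1$,
$$c(\log d)^{-k}\big(\sqrt{\mathcal DT}\wedge T\big)\ \le\ \mathfrak R_T\ \le\ \log^C(dT)\big(\sqrt{\mathcal DT}\wedge T\big).$$

For equal dimensions and unrestricted arms, $\sqrt{\mathcal DT}=d^{k/2+1/4}\sqrt T$.

**Corollary 3.6 (Polynomial bandits).** Let the action set be a compact, convex, origin-symmetric $K\subset\mathbb R^d$. Let the mean reward be a homogeneous polynomial of degree $k$ in $r$ unknown linear forms, bounded by 1 in absolute value on $K$. For fixed $r\ge k$ and large $d$, the minimax simple regret in the worst case over $K$ is $(d^{k/2+1/4}/\sqrt T)\wedge1$, up to powers of $\log d$.

## 4 Analysis of the Upper Bound

### 4.1 Proof of the Anchor Lemma

The idea is to split the space into two parts. On one, rescaled noise lies in the convex hull of the arms, so it can be played. On the other, noise has little effect on any arm.

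Put $S=n\sigma^2$ and $b=C\sqrt{\log(8/\delta)}$. We use one observation twice: if $x$ maximizes $x\cdot\hat u$ over $K_i$, then
$$\|u\|_i\le x\cdot u+2\|\hat u-u\|_i. \tag{3}$$

**Two direct bounds.** By (2), $\|u\|_i\le\sqrt{2d_i}\,L\sigma$. Let the first point maximize $x\cdot y$ over $K_i$. Then (2), (3) and Fact 2.2 give
$$\|u\|_i\le L\sigma+Cb\,\sigma\sqrt{d_ih_i/S}.$$
This proves the theorem when $S>d_i^2$. Otherwise set $\tau=(S/d_i^2)^{1/6}\le1$ and $\lambda=\tau\sqrt n$.

**Splitting the space.** Apply Fact 2.1 to $\|\cdot\|_{K_i}$. Let $P$ project onto the eigenvectors of $A$ with eigenvalue at least $\tau$. Then $\tau^2P\preceq A^2$ and $I-P\preceq\tau^2A^{-2}$. The expected norm of a centered Gaussian vector is monotone in its covariance. Fact 2.2 therefore gives
$$w:=\tau P\xi\in bK_i,\qquad\|(I-P)\xi\|_i\le Cb\,\tau d_i\log(2d_i),\qquad|w\cdot u|\le b\|u\|_2 .$$
These three events and the one used above hold together with probability at least $1-\delta$.

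**Projection.** Let $z$ be the Euclidean projection of $\lambda Py=\lambda Pu+w$ onto $bK_i\cap\operatorname{range}P$. The second point is $z/b$. The third maximizes $x\cdot\hat u$ over $K_i$, where $\hat u=y-z/\lambda$.

Write $z=w+\lambda a$. Since $w$ belongs to the set onto which we project, $(\lambda Py-z)\cdot(w-z)\le0$. This reads $\|a\|_2^2\le a\cdot u$. Hence
$$\lambda\|a\|_2^2\le z\cdot u-w\cdot u\le2bL\sigma .$$
Also $\hat u-u=-a+(I-P)\xi/\sqrt n$, so
$$\|\hat u-u\|_i\le2\sqrt{bLd_i\sigma/\lambda}+Cb\log(2d_i)\,\tau d_i/\sqrt n .$$
Both $\sqrt{d_i\sigma/\lambda}$ and $\tau d_i/\sqrt n$ equal $\sigma(d_i^2/S)^{1/3}$. Apply (3) and take the smallest of the three bounds. ∎

### 4.2 The Estimator

We first reach constant accuracy. Appendix A deduces Theorem 3.2 by applying the result to successive residuals.

**Proposition 4.1.** With $(r\log(8d/\delta))^C\,\mathcal D$ pulls, one can find $\widehat\Theta$ such that $\|\widehat\Theta-\Theta\|_{\mathcal X}\le1/4$ with probability at least $1-\delta$.

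Fix $n\ge\mathcal D$ and set
$$\eta=n^{-1/2},\qquad\Lambda=\log(8dn/\delta),\qquad\mathcal T=\{2^j\eta:\ j\ge0,\ 2^j\eta\le2\}.$$
In the rest of this section, $a\lesssim b$ means $a\le(r\Lambda)^Cb$.

The procedure keeps a list of $m$ points of $K_i$, called *anchors*, in each mode. It starts with one arbitrary arm per mode.

- The *core* $M$ is the $m\times\dots\times m$ array of values of $\Theta$ on the anchors.
- The matrix $F_i$ has as columns the $m^{k-1}$ mode-$i$ fibers through the anchors of the other modes.
- For a tuple $x$, $M^x$ is the core after appending each $x_i$ to list $i$.

Define a potential and a gain by
$$\Psi_t(M)=\sum_{i=1}^k\log\det\big(I+t^{-2}M_{(i)}M_{(i)}^\top\big),\qquad G_t(x)=\Psi_t(M^x)-\Psi_t(M).$$
Appending an anchor adds a row to one unfolding and columns to the others, so no summand of $\Psi_t$ decreases.

Each round has three steps.

1. Estimate the core by $\widehat M$ with $\|\widehat M-M\|_F\le\eta$. Compute singular value decompositions $\widehat M_{(i)}=\sum_{j\le m}\sigma_{ij}e_{ij}v_{ij}^\top$.
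2. Measure every column of every $F_i$ at precision $n$, obtaining $\widehat F_i$. For each $\sigma_{ij}>\eta$, apply Theorem 3.1 to $y=\widehat F_iv_{ij}$ with $\sigma=\sigma_{ij}$. Let $\nu_i$ be the equal mixture of $\pi_i$ and the uniform law on the at most $3m$ points proposed in mode $i$. If there are none, let $\nu_i=\pi_i$.
3. For each $t\in\mathcal T$, draw $\lceil C\Lambda t^2/\eta^2\rceil$ tuples from $\nu=\bigotimes_i\nu_i$ and estimate each gain $G_t(x)$ to within 1. If some estimate is at least 2, append one such tuple and start a new round. Otherwise stop.

The procedure is aborted, with output 0, if $m$ reaches $m_*=\lceil Cr\Lambda^2\rceil$.

For a multi-index $\mathbf j$, put $\mu_{\mathbf j}=\widehat M(e_{1j_1},\dots,e_{kj_k})$ and $S_{\mathbf j}=n\min_i\sigma_{ij_i}^2$. On stopping, the output is
$$\widehat\Theta=\sum_{\mathbf j:\,S_{\mathbf j}>S_{\max}}\mu_{\mathbf j}\bigotimes_{i=1}^k\frac{\widehat F_iv_{ij_i}}{\sigma_{ij_i}}. \tag{4}$$

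**Cost.** Since $m\le m_*\lesssim1$, Steps 1 and 2 use $\lesssim n$ pulls. The function $s\mapsto\log(1+s^2/t^2)$ is $1/t$-Lipschitz. Hence $\Psi_t$ is $k(m+1)/t$-Lipschitz in Frobenius norm, and one gain costs $\lesssim t^{-2}$ pulls to estimate. Step 3 therefore uses $\lesssim\eta^{-2}=n$ pulls, and so does the whole procedure.

**The good event.** Give every estimate and every call to Theorem 3.1 failure probability $e^{-C\Lambda}$. If $\nu(G_t\ge3)>\eta^2/t^2$, Step 3 misses that set with probability at most $e^{-C\Lambda}$. By a union bound, none of these failures occurs with probability at least $1-\delta$. We work on this event.

Each appended tuple raises $\sum_t\Psi_t$ by at least 1. The entries of $M$ are bounded by 1 and its unfoldings have rank at most $r$. Therefore
$$m-1\le|\mathcal T|\,kr\log(1+m^kn).$$
This inequality fails at $m=m_*$ when the constant in $m_*$ is large, so the procedure stops without aborting. In the last round,
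$$\nu(G_t\ge3)\le\eta^2/t^2\qquad(t\in\mathcal T). \tag{5}$$

### 4.3 What Stopping Certifies

**Lemma 4.2.** In the last round there are matrices $W_i$ with $\|W_i\|_F\le5$ such that
$$\|\Theta-\widehat M\times(W_1,\dots,W_k)\|_F\lesssim\eta,\qquad\|F_i-W_i\widehat M_{(i)}\|_F\lesssim\eta .$$
Moreover, if $\sigma_{ij}>\eta$, every point $x_i$ proposed in mode $i$ satisfies $|x_i\cdot F_iv_{ij}|\lesssim\sigma_{ij}$.

*Proof.* Let $t(x)$ be the least $t\in\mathcal T$ with $G_t(x)<3$, or $2\max\mathcal T$ if there is none. By (5),
$$\mathbb E_\nu\,t(x)^2\le\eta^2(1+4|\mathcal T|)\lesssim\eta^2. \tag{6}$$

*A pointwise approximation.* We claim that for each $x$ there are $c_i\in\mathbb R^m$ with $\|c_i\|_2\le5$ and
$$\Big\|M^x-M\times\Big(\begin{bmatrix}I\\c_1^\top\end{bmatrix},\dots,\begin{bmatrix}I\\c_k^\top\end{bmatrix}\Big)\Big\|_F\lesssim t(x). \tag{7}$$
If $t(x)\notin\mathcal T$, then $t(x)\ge1$ and $c_i=0$ works. Otherwise put $t=t(x)$. Appending a row $f^\top$ to a matrix $H$ multiplies $\det(I+t^{-2}HH^\top)$ by
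$$1+f^\top(H^\top H+t^2I)^{-1}f=1+\min\{\|c\|_2^2+\|e\|_2^2:\ f=H^\top c+te\}.$$
Append $x_1,\dots,x_k$ one at a time. By monotonicity, the $i$th summand of $\Psi_t$ rises by less than 3 when $x_i$ is appended. So the new slice is a combination of the existing mode-$i$ slices, with coefficient norm at most 5 and error at most $5t$. Composing these $k$ relations gives (7).

Reading off entries of (7),
$$|\Theta(x)-M(c_1,\dots,c_k)|\lesssim t(x),\qquad\|F_i^\top x_i-M_{(i)}^\top c_i\|_2\lesssim t(x). \tag{8}$$

*Separating the modes.* The vector $c_i$ may depend on the whole tuple. Let $\bar c_i(x_i)$ minimize $\|F_i^\top x_i-M_{(i)}^\top c\|_2$ over $\|c\|_2\le5$. Then $\|M_{(i)}^\top(\bar c_i-c_i)\|_2\lesssim t(x)$. Replacing one argument at a time shows that (8) also holds with $\bar c_i(x_i)$ in place of $c_i$.

*Projecting onto linear functions.* Set $W_i=\mathbb E_{\pi_i}[x\,\bar c_i(x)^\top]$ and $\pi=\bigotimes_i\pi_i$. The coordinates of $x_i$ are orthonormal in $L^2(\pi)$, and so are those of $x_1\otimes\dots\otimes x_k$. Since $\pi\le2^k\nu$, Bessel's inequality together with (6) and (8) gives
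$$\|W_i\|_F\le5,\qquad\|\Theta-M\times(W_1,\dots,W_k)\|_F\lesssim\eta,\qquad\|F_i-W_iM_{(i)}\|_F\lesssim\eta .$$
Replacing $M$ by $\widehat M$ costs at most $C\eta$.

Finally, a proposed point $x_i$ has $\nu_i$-mass at least $1/(6m)$. By (6), it belongs to some tuple with $t(x)\lesssim\eta$. Then (8) gives $|x_i\cdot F_iv_{ij}|\lesssim\|M_{(i)}v_{ij}\|_2+\eta\lesssim\sigma_{ij}$. ∎

### 4.4 Resulting Bound

Define
$$b_{ij}=\begin{cases}F_iv_{ij}/\sigma_{ij},&\sigma_{ij}>\eta,\\ W_ie_{ij},&\sigma_{ij}\le\eta .\end{cases}$$
In the first case, Lemma 4.2 gives $\|b_{ij}-W_ie_{ij}\|_2\lesssim\eta/\sigma_{ij}$. Hence $\|b_{ij}\|_2\lesssim1$ in both cases. Furthermore,
$$\|b_{ij}\|_i\lesssim\sqrt{\chi_i(n\sigma_{ij}^2)}. \tag{9}$$
For $\sigma_{ij}>\eta$, this is Theorem 3.1 applied to $u=F_iv_{ij}$, whose hypotheses hold with $L\lesssim1$. For $\sigma_{ij}\le\eta$, it follows from (2), because $\chi_i=d_i$ on $[0,1]$.

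We have $|\mu_{\mathbf j}|\le\min_i\sigma_{ij_i}$. Expand $\widehat M\times(W_1,\dots,W_k)$ in the bases $(e_{ij})_j$ and replace each $W_ie_{ij}$ by $b_{ij}$. Each of the $m^k\lesssim1$ terms changes by $\lesssim\eta$ in Frobenius norm. Thus
$$\Theta=\sum_{\mathbf j}\mu_{\mathbf j}\bigotimes_ib_{ij_i}+E,\qquad\|E\|_F\lesssim\eta .$$
We compare this expansion with (4) in the norm $\|\cdot\|_{\mathcal X}$.

* *The remainder.* We have $\|E\|_{\mathcal X}\lesssim\eta\prod_i\sqrt{d_i}\le\sqrt{\mathcal D/n}$, by taking $S=1$ in (1).
* *Discarded terms.* Suppose $S_{\mathbf j}\le S_{\max}$. Each $\chi_i$ is nonincreasing, so by (9) the term has norm $\lesssim\big(S_{\mathbf j}\prod_i\chi_i(S_{\mathbf j})/n\big)^{1/2}\le\sqrt{\mathcal D/n}$.
* *Retained terms.* Suppose $S_{\mathbf j}>S_{\max}$. Then (9) gives $\|b_{ij_i}\|_i\lesssim1$. By (2) and Fact 2.2, the estimate of $b_{ij_i}$ in (4) has error $\lesssim\sqrt{S_{\max}/n}\,/\sigma_{ij_i}\le1$ in the norm $\|\cdot\|_i$. Replacing one factor at a time, the term has error $\lesssim\sqrt{S_{\max}/n}\le\sqrt{\mathcal D/n}$.

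So $\|\widehat\Theta-\Theta\|_{\mathcal X}\lesssim\sqrt{\mathcal D/n}$ after $\lesssim n$ pulls. Since $\mathcal D\le d^{k+2}$, taking $n=\mathcal D\,(r\log(8d/\delta))^{C'}$ with $C'$ large proves Proposition 4.1. ∎

## 5 Minimax Lower Bound

**Proof strategy.** Each factor of $\Theta$ is drawn from a random codebook, and the arms are the rescaled codewords. We first show that information accumulates slowly when the factors are instead independent Gaussian vectors. We then exchange the Gaussian priors for the codebooks, one mode at a time. The exchange holds uniformly over transcripts, so the policy may depend on the codebooks.

**Parameters.** Let $S$ attain the maximum in (1), and put
$$\gamma_i=d_i/\chi_i(S)\ge1,\qquad s_i=S/\gamma_i .$$
Call mode $i$ *active* if $S\le d_ih_i$ and $d_i\ge12c_0^{-1}\log d$, where $c_0$ is the constant in Lemma 5.1. The definition of $\chi_i$ gives
$$s_i\le h_i,\qquad s_i^2\le d_i\gamma_i\qquad\text{for active }i. \tag{10}$$
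An inactive mode has $\chi_i(S)\le C\log d$. We give it a single unit arm, equal to its factor $u_i$. From now on, products range over active modes.

Number the modes so that $d_1h_1=S_{\max}$. Then $d_1\ge\sqrt d$, so mode 1 is active for large $d$. For active $i$ set
$$p_i=\max\{c_0s_i,\ 12\log d\}.$$
This satisfies $p_i\le q_i$ and $p_i\le c_0d_i$.

**Lemma 5.1 (Codebooks).** There is an absolute constant $c_0\in(0,1)$ such that the following holds for $d\ge d_0(k)$, $m\le d$ and $12\log d\le p\le c_0m$. Some set $\mathcal G\subset\mathbb R^m$ of size $\lfloor e^p\rfloor$ has these properties.

(a) For distinct $u,u'\in\mathcal G$, $m/2\le\|u\|_2^2\le4m$ and $|u\cdot u'|\le m/128$.

(b) If $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le p$, then $u^\top Qu>9p$ for at most $d^3$ elements $u\in\mathcal G$.

(c) The uniform law on $\mathcal G$ and $N(0,I_m)$ differ by at most $e^{-p/3}$ on every set defined by at most $k+1$ quadratic inequalities.

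Take such a set $\mathcal G_i$ with $(m,p)=(d_i,p_i)$, and let $\mathcal X_i=\mathcal G_i/(2\sqrt{d_i})$. The tensor is $\Theta=\theta\,u_1\otimes\dots\otimes u_k$, where
$$\theta^2=\min\Big\{\prod_i\frac1{4d_i},\ \ \frac{c_1S}{T(\log d)^k\prod_i\gamma_i}\Big\}$$
and $c_1=c_1(k)$ is small. When the active factors are codewords, $\|\Theta\|_F\le1$.

**Information budgets.** Given the other factors, pull $t$ is a linear observation of $u_i$ with design vector $a_{i,t}x_{i,t}$, where $a_{i,t}=\theta\prod_{j\ne i}(x_{j,t}\cdot u_j)$. Define
$$B_{i,t}=\sum_{s\le t}a_{i,s}^2,\qquad\mathcal B=\{B_{i,T}\le p_i/(16k)\text{ for all active }i\}.$$

**Lemma 5.2 (Gaussian factors).** If the active factors are independent standard Gaussian vectors, then $\mathbb P(\mathcal B)\ge0.95$ for every policy.

**Lemma 5.3 (Exchange).** Under $\mathbb P$, let the factors be independent, with $u_i$ standard Gaussian. Let $\mathbb P'$ be the same experiment with $u_i$ uniform on $\mathcal G_i$. Then the recommendation $\hat x$ satisfies
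$$\mathbb P'\big(\mathcal B,\ |\hat x_i\cdot u_i|<\sqrt{d_i}/8\big)\ge\mathbb P(\mathcal B)-\frac1{4k}.$$

The three lemmas are proved in Appendix C.

*Proof of Theorem 3.3.* Start from Lemma 5.2 and apply Lemma 5.3 to each active mode, with mode 1 last. With all active factors uniform on their codebooks, we get $|\hat x_1\cdot u_1|<\sqrt{d_1}/8$ with probability at least $0.7$.

By Lemma 5.1(a), $|x\cdot u_i|$ is maximized over $K_i$ by the arm $u_i/(2\sqrt{d_i})$, where $x\cdot u_i\ge\sqrt{d_i}/4$. On the event above, $\hat x$ therefore earns at most half the optimal reward. The average simple regret is at least
$$c\,\theta\prod_i\sqrt{d_i}\ \ge\ c\min\Big\{1,\ \Big(\frac{S\prod_i\chi_i(S)}{T(\log d)^k}\Big)^{1/2}\Big\}.$$
The inactive modes contribute a factor of at most $(C\log d)^k$ to $\mathcal D$, which proves the claim. ∎

## 6 Discussion

At fixed order and rank, the quantity $\mathcal D$ determines the worst-case cost of uniform estimation and of finding a near-optimal tuple. It also determines when cumulative regret becomes sublinear. Theorem 3.3 forces linear regret until $T$ is about $\mathcal D$, while Theorem 3.2 followed by commitment gives regret $\widetilde O(\mathcal D^{1/3}T^{2/3})$.

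Several questions remain open. The matching bound $\sqrt{\mathcal DT}$ on cumulative regret is proved only at rank one, because at higher rank the near-optimal tuples need not be covered by a few product sets. The dependence on $r$ is polynomial but not sharp. We make no claim about running time. Finally, the upper bounds do not cover action sets that change over time or are not products.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.
- T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.
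- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- K. Jang, K.-S. Jun, S.-Y. Yun and W. Kang. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.
- K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
- K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Z. Liu, Y. Kang and T. C. M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.
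- Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- I. Oseledets, D. Savostianov and E. Tyrtyshnikov. Tucker dimensionality reduction of three-dimensional arrays in linear time. *SIAM J. Matrix Anal. Appl.*, 2008.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- C. Shi, C. Shen and N. Sidiropoulos. On high-dimensional and low-rank tensor bandits. arXiv:2305.03884, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhou, B. Hao, Z. Wen, J. Zhang and W. W. Sun. Stochastic low-rank tensor bandits for multi-dimensional online decision making. arXiv:2007.15788, 2020.

## A Proof of Theorem 3.2

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\Theta_0=0$. We construct tensors $\Theta_j$ of rank at most $r$ with $\|\Theta-\Theta_j\|_{\mathcal X}\le2^{-j}$.

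For $j=0,\dots,J-1$, apply Proposition 4.1 to $2^j(\Theta-\Theta_j)$ with failure probability $\delta4^{j-J}$. This tensor has rank at most $2r$, and one pull of it is simulated by averaging $4^j$ real pulls. On success we obtain $\widetilde\Theta$ within $2^{-j-2}$ of $\Theta$.

Let $\Theta_{j+1}$ be any tensor of rank at most $r$ that is within $2^{-j-2}$ of $\widetilde\Theta$ and within $2^{-j}$ of $\Theta_j$. If none exists, keep $\Theta_j$. When all calls so far have succeeded, $\Theta$ itself qualifies, so $\|\Theta_{j+1}-\Theta\|_{\mathcal X}\le2^{-j-1}$.

The output is $\Theta_J$. The failure probabilities sum to less than $\delta$. If the first failure occurs at step $j$, the final error is at most $3\cdot2^{-j}$. The expected error is therefore at most
$$2^{-J}+3\sum_{j<J}4^{j-J}2^{-j}\le4\varepsilon .$$
The number of pulls is at most
$$\sum_{j<J}4^j\,\mathcal D\,\big(2r\log(8d\,4^{J-j}/\delta)\big)^C\le4^J\,\mathcal D\,\big(r\log(8d/\delta)\big)^{C'} .\qquad∎$$

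## B Cumulative Regret and Polynomial Rewards

### B.1 Proof of Theorem 3.5

The lower bound follows from Theorem 3.3 by recommending a uniformly random past pull. For the upper bound, call a product of closed subsets of the $\mathcal X_i$ a *box*.

**Lemma B.1.** Let $f$ have rank at most one and $\|f\|_{\mathcal X}\le1$, and let $0<\varepsilon\le2$. The tuples with $f$-gap at most $\varepsilon$ are covered by $C\log^k(8/\varepsilon)$ boxes on which the $f$-gap is at most $C\varepsilon$.

*Proof.* Write $f=\prod_ia_i(x_i)$ with $|a_i|\le1$, and let $f^*=\max f$.

Suppose $|f^*|\le\varepsilon$. Divide each mode into the class $|a_i|\le\varepsilon$ and dyadic classes of $|a_i|$ above $\varepsilon$. A box of classes containing a point with $|f|\le2\varepsilon$ has $|f|\le2^{k+1}\varepsilon$ throughout.

Suppose $f^*>\varepsilon$. Fix a sign pattern of $(a_i)$ that contains an $\varepsilon$-optimal tuple, and let $A_i$ be the maximum of $|a_i|$ for that sign. Then $f^*-\varepsilon\le\prod_iA_i\le f^*$. Every $\varepsilon$-optimal tuple with these signs has $|a_i|\ge(1-\varepsilon/f^*)A_i$ for all $i$. On the resulting box,
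$$f\ge(1-\varepsilon/f^*)^{k+1}f^*\ge f^*-(k+1)\varepsilon .$$

Suppose $f^*<-\varepsilon$. Then $|f^*|=\prod_i\min|a_i|$. Every $\varepsilon$-optimal tuple has $|a_i|\le(1+\varepsilon/|f^*|)\min|a_i|$ for all $i$. On this box, $|f|\le|f^*|+2^k\varepsilon$. ∎

We may assume $T\ge\mathcal D$. Let $\varepsilon_j=2^{-j}$ and let $\Delta$ denote the true gap. Phase 0 has the single box $\mathcal X$. Phase $j$ proceeds as follows.

1. Use Theorem 3.2 to estimate $\Theta$ on each current box to accuracy $\varepsilon_j/4$, with failure probability $(2T)^{-2}$.
2. Choose $f_j$ of rank at most one, with $\|f_j\|_{\mathcal X}\le1$, that agrees with every estimate so far to its stated accuracy. Let $\Delta_j$ be its gap function.
3. Cover $\{\Delta_j\le2\varepsilon_j\}$ using Lemma B.1. These are the boxes of phase $j+1$.

Failed estimates contribute at most 1 to the expected regret, so assume that all estimates succeed. Then $\Theta$ is feasible in Step 2. We show by induction that the boxes of phase $j$ cover $\{\Delta\le2\varepsilon_j\}$ and lie in $\{\Delta\le C\varepsilon_j\}$. This is clear for $j=0$.

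Assume it up to phase $j$. For any $x$, take the largest $l\le j$ with $\Delta(x)\le2\varepsilon_l$. Then $x$ lies in a box of phase $l$, so
$$|f_j(x)-\Theta(x)|\le\varepsilon_l/2\le\tfrac12\max\{\varepsilon_j,\Delta(x)\}.$$
In particular, $|\max f_j-\max\Theta|\le\varepsilon_j/2$. It follows that $\Delta\le\varepsilon_j$ implies $\Delta_j\le2\varepsilon_j$, and that $\Delta\le2\Delta_j+2\varepsilon_j$ everywhere. With Lemma B.1, this proves both claims for phase $j+1$.

Once $\varepsilon_j<\sqrt{\mathcal D/T}$, play any tuple in a current box for the remaining rounds, at cost at most $C\sqrt{\mathcal DT}$. Each earlier phase has regret at most $\log^C(dT)\,\mathcal D/\varepsilon_j$. Summing over phases proves the theorem. ∎

### B.2 Proof of Corollary 3.6

Let $f$ be the reward polynomial. With independent random signs $\epsilon_i$, its symmetric multilinear form is
$$\Theta(x_1,\dots,x_k)=\frac{k^k}{k!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_k\ f\Big(\frac1k\sum_i\epsilon_ix_i\Big)\Big].$$
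The argument of $f$ lies in $K$. So $\Theta$ is bounded by $e^k$ on $K^k$, and it can be queried with one pull and $C$-sub-Gaussian noise. It has rank at most $r$, and $f(x)=\Theta(x,\dots,x)$. After rescaling by a constant, Theorem 3.2 gives the upper bound.

For the lower bound, apply Theorem 3.3 with all dimensions equal to $\lfloor d/k\rfloor$, and take $K=K_1\times\dots\times K_k$, padded with zero coordinates if needed. The reward $\theta\prod_i(x_i\cdot u_i)$ is a homogeneous polynomial of degree $k$ in $k$ linear forms. ∎

## C Lower-Bound Proofs

### C.1 Proof of Lemma 5.1

Draw $\lfloor e^p\rfloor$ independent standard Gaussian vectors. We show that each property holds with probability tending to one as $d\to\infty$.

Property (a) fails with probability at most $Ce^{2p-cm}$, which is small when $c_0$ is small.

For (b), fix $Q$. The inequality of Laurent and Massart (2000) states that
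$$\mathbb P\big(g^\top Qg>\operatorname{tr}Q+2\sqrt{s\operatorname{tr}Q^2}+2s\|Q\|_{\rm op}\big)\le e^{-s}.$$
With $s=2p$, it gives $\mathbb P(g^\top Qg>8p)\le e^{-2p}$. The probability that at least $d^3$ codewords exceed $8p$ is thus at most $e^{-pd^3}$. Take a union bound over a $1/(4m)$-net of the admissible $Q$ in operator norm, of size at most $(12m)^{m^2}$. By (a), passing to the net changes each quadratic form by at most $1\le p$.

The sets in (c) form a class of VC dimension at most $Cd^2$. The expected uniform deviation of the empirical measure is therefore at most $Cde^{-p/2}$ (Vershynin, 2018, Section 8.3). Since $p\ge12\log d$, this is at most $Ce^{-p/3}/d$. Markov's inequality finishes the proof. ∎

### C.2 Proof of Lemma 5.2

**Posterior means stay small on every arm.** Fix an active mode $i$. Let $\mathcal F_t$ be generated by the policy's internal randomness, the other factors and the first $t$ rewards. Given $\mathcal F_t$, the vector $u_i$ is Gaussian with some mean $m_t$ and covariance $I-Q_t$, where
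$$Q_t=I-\Big(I+\sum_{s\le t}a_{i,s}^2\,x_{i,s}x_{i,s}^\top\Big)^{-1}.$$
The matrices $Q_t$ are predictable and nondecreasing, with $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le B_{i,t}$. Conditionally on $\mathcal F_{t-1}$, the increment $m_t-m_{t-1}$ has law $N(0,Q_t-Q_{t-1})$.

A martingale $N_t$ started at zero, with conditionally Gaussian increments and predictable variance $V_t$, satisfies
$$\mathbb P(\exists t:\ |N_t|\ge z,\ V_t\le v)\le2e^{-z^2/(2v)}. \tag{11}$$

Call $x\in\mathcal X_i$ *heavy* at time $t$ if $x^\top Q_tx>9p_i/(4d_i)$. By (11) and a union bound over all arms, with probability at least $1-2e^{-p_i}$, every arm satisfies $|x\cdot m_t|\le3p_i/\sqrt{d_i}$ for as long as it is not heavy.

Order the arms by the time at which they become heavy, breaking ties by index. If the $l$th arm becomes heavy at time $t$, then this fact and the arm's identity are $\mathcal F_{t-1}$-measurable. The increments of its posterior mean from time $t$ on therefore form a martingale of total variance at most 1. By (11), with probability at least $1-2/d$, these martingales stay below $\sqrt{8\log d}$ in absolute value for all $l\le d^3$.

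By Lemma 5.1(b), at most $d^3$ arms are heavy while $B_{i,t}\le p_i$. On the two events above, $B_{i,t}\le p_i$ therefore implies
$$\max_{x\in K_i}(x\cdot m_t)^2\le C\big(p_i^2/d_i+\log d\big)\le C\gamma_i\log d. \tag{12}$$
The last step uses (10) and $d_i\ge\log d$.

**Closing the induction.** Let $\zeta_{i,t}=x_{i,t}\cdot(u_i-m_{t-1})$. Given $\mathcal F_{t-1}$, it is centered Gaussian with variance at most 1. By Markov's inequality, $\sum_{i,t}\zeta_{i,t}^{2k}\le CT$ with probability at least $0.99$. For large $d$, this event and (12) for all active modes hold together with probability at least $0.95$.

Work on their intersection, and suppose $B_{j,t-1}\le p_j$ for all active $j$. Then
$$\frac1T\sum_{s\le t}(x_{j,s}\cdot u_j)^{2k}\le(C\gamma_j\log d)^k .$$
Hölder's inequality gives
$$B_{i,t}\le\theta^2T\prod_{j\ne i}(C\gamma_j\log d)\le Cc_1s_i\le\frac{p_i}{16k}$$
when $c_1$ is small. Induction on $t$ shows that $\mathcal B$ holds. ∎

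### C.3 Proof of Lemma 5.3

Write $u=u_i$ and $p=p_i$. Stop the experiment just before $B_{i,t}$ would exceed $p/(16k)$. Let $Z$ consist of the policy's randomness, the other factors and the rewards up to that time. The stopping rule is a function of $Z$.

Let $R$ be the law of $Z$ under $\mathbb P$. Let $\rho(u,Z)$ be the ratio of the Gaussian posterior density of $u$ to its prior density. By Bayes' rule, for every $u$, the law of $Z$ given $u$ has density $\rho(u,\cdot)$ with respect to $R$. For fixed $Z$, $\log\rho$ is a quadratic polynomial in $u$.

**Truncation.** Under $\mathbb P$, summing over the rounds before stopping,
$$\mathbb E\log\rho=\tfrac12\,\mathbb E\log\det\Big(I+\sum_sa_{i,s}^2\,x_{i,s}x_{i,s}^\top\Big)\le\frac p{32k}.$$
The negative part of $\log\rho$ has expectation at most 1, since $\rho\log(1/\rho)\le1$. Markov's inequality gives
$$\mathbb P(\rho>e^{p/4})\le\frac1{8k}+\frac4p .$$

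**Comparison.** The event $\mathcal B$ requires that the experiment was not stopped, and that the other budgets are respected. For fixed $Z$, each other budget is a quadratic form in $u$. So for every $s>0$, the set
$$\{u:\ \mathcal B\text{ holds and }s<\rho(u,Z)\le e^{p/4}\}$$
is defined by at most $k+1$ quadratic inequalities. Apply Lemma 5.1(c), then integrate over $s\in(0,e^{p/4})$ and over $Z\sim R$. This gives
$$\mathbb P'(\mathcal B,\ \rho\le e^{p/4})\ge\mathbb P(\mathcal B,\ \rho\le e^{p/4})-e^{-p/12}.$$

**Few codewords agree with the recommendation.** On $\mathcal B$, the recommendation is a function of $Z$, and $\|\hat x_i\|_2\le1$. Suppose $N$ codewords satisfy $|\hat x_i\cdot u|\ge\sqrt{d_i}/8$. Summing them with the appropriate signs and using Lemma 5.1(a),
$$N^2d_i/64\le4Nd_i+N^2d_i/128,$$
so $N\le512$. Hence
$$\mathbb P'\big(\mathcal B,\ \rho\le e^{p/4},\ |\hat x_i\cdot u|\ge\sqrt{d_i}/8\big)\le512\,e^{p/4}/\lfloor e^p\rfloor .$$

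The total loss in the three steps is
$$\frac1{8k}+\frac4p+e^{-p/12}+\frac{512\,e^{p/4}}{\lfloor e^p\rfloor}.$$
Since $p\ge12\log d$, this is at most $1/(4k)$ for large $d$. ∎
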